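# A Half-Line Condition for Duality Theorems in Infinite Linear Programming Problems

Claude

*Autonomous unpublished manuscript*

## §1. Introduction and setting of the problem

Nakamura and Yamasaki [12] derived duality theorems from a closedness theorem for locally compact cones. In this paper we determine how much of local compactness is needed. When the multipliers range over a quasi-LB space, a strictly weaker condition on the cone suffices, and among quasi-LB spaces this condition is also necessary. When arbitrary spaces of multipliers are admitted, local compactness itself is necessary.

All spaces are real, all dualities are separated, and all cones contain 0. Topological terms refer to the weak topologies unless we say otherwise. We write $R$ for the real line, $R^+=[0,\infty)$, and $C^+$ for the dual cone of $C$.

Let $(X,Y)$ and $(Z,W)$ be paired by $((\ ,\ ))_1$ and $((\ ,\ ))_2$. A *program* consists of a continuous linear map $A:X\to Z$, closed convex cones $P\subset X$ and $Q\subset Z$, and elements $y_0\in Y$ and $z_0\in Z$. It defines two problems:

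(1.1) $\quad M=\inf\{((x,y_0))_1;\ x\in S\}$, where $S=\{x\in P;\ Ax-z_0\in Q\}$,

(1.2) $\quad M^*=\sup\{((z_0,w))_2;\ w\in S^*\}$, where $S^*=\{w\in Q^+;\ y_0-A^*w\in P^+\}$.

With $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$, we always have $M^*\le M$. Put
$$H=\{(Ax-z,\ r+((x,y_0))_1);\ x\in P,\ z\in Q,\ r\in R^+\}.$$
The following result is due to Kretschmer [9] and Yamasaki (see [12; Theorem 1.1]).

**THEOREM 1.1.** *If $H$ is closed and one of $M$, $M^*$ is finite, then $M=M^*$ and the infimum in* (1.1) *is attained.*

The closedness of $H$ is an instance of a more general question. Let $(E,F)$ and $(U,V)$ be paired by $((\ ,\ ))$ and $\langle\ ,\ \rangle$. Let $T:E\to U$ be continuous and linear, and let $C\subset E$ and $D\subset U$ be closed convex cones such that
$$C\cap T^{-1}(D)=\{0\}.\tag{1.3}$$
The main theorem of [12], its Theorem 2.1, states that $T(C)-D$ is closed if $C$ is locally compact. We shall replace local compactness by the following condition, which makes sense for any closed convex set $C$:

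(HL) Every closed convex subset of $C$ which contains no half-line is compact.

Our results are as follows.

(I) If $C$ satisfies (HL) and $V$ is quasi-LB, then (1.3) implies that $T(C)-D$ is closed. Quasi-LB spaces include all Banach and Fréchet spaces, their duals, and the spaces of test functions and distributions. Theorem 2.1 gives this result in a form which also contains [12; Theorem 2.1] for arbitrary $V$.

(II) If $F$ is quasi-LB, then (HL) is necessary for (I) to hold for all quasi-LB spaces $V$ (Theorem 2.2).

(III) If no restriction is put on $V$, then local compactness is necessary, whatever the pair $(E,F)$ may be (Theorem 2.3).

In §3 we obtain the same two characterizations for the equality $M=M^*$. In §4 we give cones in the duals of Orlicz spaces which satisfy (HL) and are not locally compact. We also show that the two conditions coincide if $F$ is separable, or if $E$ is a normed space with dual $F$.

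Closedness criteria based on local compactness go back to Dieudonné [3] and Fan [5], and were extended to multivalued maps by Gwinner [6]. See Hustad [7] for early work on properties related to weak local compactness. The closest converse known to us is that of Adly, Ernst and Théra [1]. They determined the closed convex sets without lines for which Dieudonné's theorem holds in a reflexive Banach space. Unbounded convex sets without half-lines also occur in their theory.

In dual Banach spaces, sequential normal compactness serves as a substitute for local compactness [11], and it is known to be weaker than its topological counterpart [4]. It requires that no sequence of unit vectors of the cone tend weakly* to 0. Example 4.2 satisfies (HL) and violates this requirement.

Another line of work characterizes closedness for one fixed map: see Liu and Pataki [10] in finite dimensions, and Khanh, Khoa and Mo [16] for the relation to perturbed duality in paired spaces. Our question is instead for which cones (1.3) alone is enough.

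## §2. Main results

A *Banach disc* is a bounded absolutely convex set whose linear span is complete under the gauge of the set. Following Valdivia [14], we call $V$, or a linear subspace of $V$, *quasi-LB* if it is the union of Banach discs $\Delta_\alpha$ $(\alpha\in\mathbb N^{\mathbb N})$ such that $\Delta_\alpha\subset\Delta_\beta$ whenever $\alpha\le\beta$ coordinatewise.

In a Fréchet space with defining seminorms $p_n$, take $\Delta_\alpha=\{v;\ p_n(v)\le\alpha(n)\text{ for all }n\}$. In the dual of a metrizable locally convex space, take the polars of a decreasing countable base of absolutely convex neighborhoods of 0. The class is stable under countable products, countable direct sums and closed subspaces [14]. In particular $V\times R$ is quasi-LB if $V$ is.

We regard elements of $F$ as functions on $E$, and conversely. For a nonempty closed convex set $B\subset E$, let $B^\infty$ be its recession cone. By the separation theorem,
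$$B^\infty=\{r\in E;\ ((r,y))\ge0\text{ for every }y\in F\text{ bounded below on }B\}.\tag{2.1}$$
The set $B$ contains no half-line exactly when $B^\infty=\{0\}$. If $b_n\in B$ and $0<t_n\to0$, then every cluster point of $\{t_nb_n\}$ lies in $B^\infty$. The set
$$\hat B=\{(tb,t);\ b\in B,\ t>0\}\cup(B^\infty\times\{0\})$$
is a closed convex cone in $E\times R$.

We begin with a compactness property of sequences of subcones.

**LEMMA 2.1.** *Assume that $C$ satisfies* (HL). *If $C_1\supset C_2\supset\cdots$ are closed convex cones in $C$ with $\bigcap_nC_n=\{0\}$, then $C_n=\{0\}$ for some $n$.*

**PROOF.** Suppose not. Each nonzero vector lies outside some $C_n$. After passing to a subsequence, we can therefore choose $x_m\in C_m$ with $-x_m\notin C_{m+1}$. By separation there is $y_m\in C_{m+1}^+$ with $((x_m,y_m))>0$. Let $B\subset C$ be the closed convex hull of the points
$$b_n=\sum_{k=1}^n n^kx_k\qquad(n=1,2,\dots).$$
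If $y\in C_{m+1}^+$ and $((x_m,y))>0$, then for $n\ge m$
$$((b_n,y))\ge\sum_{k=1}^m n^k((x_k,y)),$$
and the right side tends to $\infty$ with $n$. Such a $y$ is thus bounded below and unbounded above on $B$. In particular $B$ is not compact.

Let $r\in B^\infty$ and $y\in C_m^+$. The preceding observation applies to $y+\varepsilon y_m$ for every $\varepsilon>0$, so that $((r,y))\ge0$ by (2.1). Hence $r\in C_m$ for all $m$, and $r=0$. This contradicts (HL). ∎

For a linear subspace $V_0$ of $V$, consider the condition
$$x\in C\ \text{ and }\ \langle Tx,v\rangle\ge0\ \text{ for all }v\in D^+\cap V_0\quad\text{imply}\quad x=0.\tag{2.2}$$
When $V_0=V$, this is (1.3).

The next proof uses Valdivia's construction of a web [14] and the successive approximations familiar from open mapping theorems [2], [13]. Lemma 2.1 takes the place of Baire's theorem.

**LEMMA 2.2.** *Assume that $C$ satisfies* (HL) *and that* (2.2) *holds for a quasi-LB subspace $V_0$. For each $z\in U$ there is a compact convex set $K$, with $0\in K\subset C$, which has the following property. If $y\in F$ and $y\le1$ on $K$, then some $v\in D^+$ satisfies*
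$$y+T^*v\in-C^+\qquad\text{and}\qquad|\langle z,v\rangle|\le1/2.$$

**PROOF.** *Step 1.* Write $V_0=\bigcup\Delta_\alpha$ as in the definition. For a finite sequence $s$ of positive integers, put
$$J_s=D^+\cap\bigcup\{\Delta_\alpha;\ \alpha\text{ begins with }s\},$$
$$C_s=\{x\in C;\ \langle Tx,v\rangle\ge0\text{ for all }v\in J_s\}.$$
The union is directed, so $J_s$ is convex and contains 0. The sets $J_{(s,n)}$ increase with $n$ to $J_s$. Hence the closed convex cones $C_{(s,n)}$ decrease to $C_s$.

For the empty sequence, $C_s=\{0\}$ by (2.2). Applying Lemma 2.1 repeatedly, we find $n_1,n_2,\dots$ such that $C_{(n_1,\dots,n_k)}=\{0\}$ for every $k$. Put $L_k=J_{(n_1,\dots,n_k)}$. These sets decrease with $k$.

Let $v_k\in L_k$ for $k\ge m$. Then $v_k\in\Delta_{\alpha_k}$ for some $\alpha_k$ with $\alpha_k(j)=n_j$ for $j\le k$. Thus $\beta(j)=\sup_k\alpha_k(j)$ is finite for each $j$, and all the $v_k$ lie in the single Banach disc $\Delta_\beta$. This has two consequences.

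(i) The series $\sum_{k\ge m}2^{-k}v_k$ converges in $V$, and its sum lies in the closed cone $D^+$.

(ii) Every $u\in U$ is bounded on some $L_k$. Otherwise we could choose $v_k\in L_k$ with $|\langle u,v_k\rangle|>k$, although $\Delta_\beta$ is bounded.

*Step 2.* Define
$$q_k(x)=\sup\{-\langle Tx,v\rangle;\ v\in L_k\}\in[0,\infty],\qquad K_k=\{x\in C;\ q_k(x)\le2^k\}.$$
By Step 1, $q_k(x)>0$ for every nonzero $x\in C$. The set $K_k$ is closed and convex and contains 0. If $r\in K_k^\infty$, then $r\in C$ and $q_k(tr)\le2^k$ for all $t>0$, so that $r=0$. Hence $K_k$ is compact by (HL). We claim:

(2.3) If $y\le1$ on $K_k$, there is $v\in L_k$ such that $y+2^{-k}T^*v\le1$ on $K_{k+1}$.

First, $((x,y))\le2^{-k}q_k(x)$ for all $x\in C$. This is trivial if $x=0$ or $q_k(x)=\infty$, and otherwise it follows from $2^kx/q_k(x)\in K_k$. So for each $x\in C$ there is $v\in L_k$ with $((x,y+2^{-k}T^*v))<1$.

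By compactness, there are $u_1,\dots,u_p\in L_k$ such that the functions $f_i=y+2^{-k}T^*u_i$ satisfy $\min_if_i<1$ on $K_{k+1}$. The convex set $\{(f_1(x),\dots,f_p(x));\ x\in K_{k+1}\}$ is then disjoint from $[1,\infty)^p$. Separation in $R^p$ gives $\lambda_i\ge0$ with $\sum\lambda_i=1$ and $\sum\lambda_if_i\le1$ on $K_{k+1}$. Thus $v=\sum\lambda_iu_i$ satisfies (2.3).

*Step 3.* By (ii), we can choose $m$ so large that $2^{1-m}|\langle z,v\rangle|\le1/2$ for all $v\in L_m$. Put $K=K_m$, and let $y\le1$ on $K$. By (2.3) we obtain successively $v_k\in L_k$ $(k\ge m)$ such that
$$y+T^*\Big(\sum_{j=m}^k2^{-j}v_j\Big)\le1\quad\text{on }K_{k+1}.\tag{2.4}$$
By (i), $v=\sum_{j\ge m}2^{-j}v_j$ belongs to $D^+$, and $|\langle z,v\rangle|\le1/2$.

Let $x\in C$. Applying (ii) to $Tx$, we see that the nonincreasing sequence $\{q_k(x)\}$ is eventually finite. Hence $x\in K_k$ for all large $k$, and (2.4) yields $((x,y+T^*v))\le1$. Since $C$ is a cone, $y+T^*v\in-C^+$. ∎

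We can now prove the main theorem.

**THEOREM 2.1.** *Assume that $C$ satisfies* (HL) *and that* (2.2) *holds for some quasi-LB subspace $V_0$ of $V$. Then $T(C)-D$ is closed and $C^++T^*(D^+)=F$.*

*In particular, these conclusions hold if $C$ satisfies* (HL), *$V$ is quasi-LB and $C\cap T^{-1}(D)=\{0\}$.*

**PROOF.** Let $z\notin T(C)-D$, and let $K$ be given by Lemma 2.2. Since $T(K)$ is compact, the convex set $T(K)-D$ is closed. It contains 0 and does not contain $z$. So there is $v_0\in V$ with
$$\langle Tx-d,v_0\rangle\le1=\langle z,v_0\rangle\qquad(x\in K,\ d\in D).$$
It follows that $v_0\in D^+$ and that $T^*v_0\le1$ on $K$.

Take $v$ as in Lemma 2.2 for $y=T^*v_0$, and put $w=v_0+v$. Then $w\in D^+$ and $T^*w\in-C^+$, so $w\le0$ on $T(C)-D$. On the other hand $\langle z,w\rangle\ge1/2$. Hence $z$ is not in the closure of $T(C)-D$.

For the second assertion, use Lemma 2.2 with $z=0$. Any $y\in F$ has a positive multiple which is at most 1 on $K$, and therefore $-y\in C^++T^*(D^+)$. ∎

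The theorem of [12] corresponds to a finite-dimensional $V_0$.

**COROLLARY 1.** *A locally compact cone $C$ satisfies* (HL). *For such a cone and arbitrary $V$, condition* (1.3) *implies both conclusions of Theorem* 2.1.

**PROOF.** We may assume $C\ne\{0\}$. There is a compact set $G\subset C$ with $0\notin G$ and $C=R^+G$ [12; proof of Lemma 2.1]. Let $B\subset C$ be closed and convex. If $B\subset[0,t]G$ for some $t$, then $B$ is compact. Otherwise $B$ contains points $t_ng_n$ with $g_n\in G$ and $t_n\to\infty$, and a cluster point of $\{g_n\}$ is a nonzero element of $B^\infty$. This proves (HL).

By (1.3), the open sets $\{x;\ \langle Tx,v\rangle<0\}$ $(v\in D^+)$ cover $G$. The vectors $v$ of a finite subcover span a finite-dimensional, hence quasi-LB, subspace which satisfies (2.2). ∎

Dieudonné's theorem for convex sets extends in the same way.

**COROLLARY 2.** *Let $V$ be quasi-LB, and let $B_1\subset E$ and $B_2\subset U$ be nonempty closed convex sets. If $B_1$ satisfies* (HL) *and $B_1^\infty\cap T^{-1}(B_2^\infty)=\{0\}$, then $T(B_1)-B_2$ is closed.*

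**PROOF.** We may assume $0\in B_1$. We first show that $\hat B_1$ satisfies (HL). Let $G\subset\hat B_1$ be nonempty, closed and convex with $G^\infty=\{0\}$. By (2.1), we may replace $G$ by the closed convex hull of $G\cup\{0\}$.

Put $G_1=\{(x,t)\in G;\ t\le1\}$. Its projection $G_0$ to $E$ is a convex subset of $B_1$, and it is closed because $[0,1]$ is compact. If $r\in G_0^\infty$, then $(r,0)\in G^\infty$ by (2.1), so $r=0$. Hence $G_0$ and $G_1$ are compact.

If there were $(x_n,t_n)\in G$ with $1\le t_n\to\infty$, the points $(x_n/t_n,1)\in G_1$ would cluster at a nonzero element of $G^\infty$. So $G$ lies in a multiple of $G_1$ and is compact.

Now apply Theorem 2.1 to the cones $\hat B_1$ and $\hat B_2\times\{0\}$ and the map $\hat T(x,t)=(Tx,t,t)$. Our assumption gives (1.3) for these data. Finally, $z\in T(B_1)-B_2$ if and only if $(z,0,1)\in\hat T(\hat B_1)-(\hat B_2\times\{0\})$. ∎

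**REMARK 2.1.** Let $C$ satisfy (HL) and let $V$ be quasi-LB. Then $T(C)-D$ is also closed when $C\cap T^{-1}(D)$ is a finite-dimensional linear subspace. Indeed, if $E_0$ is a closed complement of this subspace, then $C_0=C\cap E_0$ satisfies (HL) and (1.3), and $T(C)-D=T(C_0)-D$.

We turn to the converses. Fix $C$, and call $(U,V,T,D)$ a *system for $C$* if (1.3) holds.

**THEOREM 2.2.** *Assume that $F$ is quasi-LB. For a closed convex cone $C\subset E$, the following are equivalent:*

(a) *$C$ satisfies* (HL).

(b) *$T(C)-D$ is closed for every system for $C$ with $V$ quasi-LB.*

(c) *$C^++T^*(D^+)=F$ for every system for $C$ with $V$ quasi-LB.*

**PROOF.** Theorem 2.1 shows that (a) implies (b).

Assume (b), and take a system as in (c) and $y\in F$. Put $T_1x=(Tx,((x,y)))$ and $D_1=D\times(-R^+)$. The cone $T_1(C)-D_1$ is closed by (b), and it does not contain $(0,-1)$ by (1.3). By separation, some $(v,1)\in V\times R$ is nonnegative on it. This means that $-v\in D^+$ and $y+T^*v\in C^+$, which proves (c).

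Assume (c). Let $B\subset C$ be nonempty, closed and convex with $B^\infty=\{0\}$. Consider
$$U=E\times R,\quad V=F\times R,\quad Tx=(x,0),\quad D=\hat B.$$
Here $T^{-1}(D)=B^\infty=\{0\}$, and every element of $C^++T^*(D^+)$ is bounded below on $B$. Hence $B$ is bounded by (c).

By Tychonoff's theorem, the pointwise closure of $B$ in the algebraic dual of $F$ is compact. Since $B$ is closed in $E$, it remains to show that each $\xi$ in this closure belongs to $E$. Suppose that $\xi\notin E$, and consider
$$U=E+R\xi,\quad V=F,\quad Tx=x,\quad D=R\xi.$$
By the uniform boundedness principle, $B$ is uniformly bounded on each Banach disc of $F$. So $\xi$ is bounded on each such disc, and $V$ is quasi-LB for the new pairing as well. Since $T^{-1}(D)=\{0\}$, condition (c) gives $C^++\ker\xi=F$. But $\xi\ge0$ on $C^+$. Hence $\xi\ge0$ on $F$ and $\xi=0$, a contradiction. ∎

The next theorem shows that some restriction on $V$ is unavoidable. The lexicographic cone in its proof is modelled on Klee's ubiquitous convex sets [8].

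**THEOREM 2.3.** *Let $(E,F)$ be arbitrary. For a closed convex cone $C\subset E$, the following are equivalent:*

(a) *$C$ is locally compact.*

(b) *$T(C)-D$ is closed for every system for $C$.*

(c) *$C^++T^*(D^+)=F$ for every system for $C$.*

**PROOF.** By Corollary 1, (a) implies (b), and (b) implies (c) as in the preceding proof. Assume (c). We first note:

(2.5) If a convex cone $N\subset F$ contains $C^+$, and no nonzero $x\in E$ is nonnegative on $N$, then $N=F$.

To see this, let $U$ be the space of all real functions on the set $N$, and $V$ the space of finitely supported ones. Let $D$ consist of the nonnegative functions, and let $Tx$ be the restriction of $x$ to $N$. Then $T^{-1}(D)=\{0\}$ and $C^++T^*(D^+)=N$.

*Step 1. Every linear functional $\xi$ on $F$ which is nonnegative on $C^+$ belongs to $C$.* If $\xi\notin E$, the half-space $N=\{y;\ \xi(y)\ge0\}$ contradicts (2.5), because a linear functional nonnegative on $N$ is a multiple of $\xi$. So $\xi\in E$, and $\xi\in C$ by the bipolar theorem.

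*Step 2. There is a finite set $\Gamma$ with $C^++\operatorname{span}\Gamma=F$.* Choose a set $\Gamma$ of least cardinality $\kappa$ satisfying this equality, and suppose that $\kappa$ is infinite. Regard $\kappa$ as an initial ordinal and write $\Gamma=\{y_\gamma;\ \gamma<\kappa\}$. Put
$$N_\gamma=C^++\operatorname{span}\{y_\delta;\ \delta<\gamma\},\qquad I=\{\gamma<\kappa;\ N_{\gamma+1}\ne N_\gamma\}.$$
By transfinite induction, $N_\gamma=C^++\operatorname{span}\{y_\delta;\ \delta\in I,\ \delta<\gamma\}$ for all $\gamma\le\kappa$. By minimality, $N_\gamma\ne F$ for $\gamma<\kappa$. So $I$ is nonempty and has no largest element. Changing signs if necessary, we may assume that $-y_\gamma\notin N_\gamma$ for $\gamma\in I$.

Let $\Lambda$ be the set of nonempty finite sums $\sum c_\gamma y_\gamma$, with indices in $I$, in which the coefficient of largest index is positive. It is stable under addition and multiplication by positive numbers. By the choice of signs, $0\notin C^++\Lambda$. Hence the convex cone $N=C^++(\Lambda\cup\{0\})$ does not contain $-y_\gamma$ for $\gamma\in I$, so $N\neq F$.

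Let $x\in E$ be nonnegative on $N$. Given $\gamma\in I$, choose $\gamma'>\gamma$ in $I$. Since $y_{\gamma'}+ty_\gamma\in N$ for all real $t$, we get $((x,y_\gamma))=0$. As $x\ge0$ on $C^+$, it follows that $x\ge0$ on $N_\kappa=F$, so $x=0$. This contradicts (2.5).

*Step 3.* Put $B=\{x\in C;\ |((x,y))|\le1\text{ for all }y\in\Gamma\}$. By Step 2, every element of $F$ is bounded below on $B$, so $B$ is bounded. By Step 1, $B$ is pointwise closed in the algebraic dual of $F$. Hence $B$ is compact. Since $\Gamma$ is finite, each point of $C$ has a multiple of $B$ as a neighborhood in $C$. ∎

## §3. The closedness of $H$ and the duality gap

We use Fan's condition, in the form given in [12]:

(F) If $x\in P$, $Ax\in Q$ and $((x,y_0))_1\le0$, then $x=0$.

In [12; Theorem 3.1], $H$ is shown to be closed under (F) when $P$ is locally compact.

**THEOREM 3.1.** *Assume that $P$ satisfies* (HL) *and that $W$ is quasi-LB. If* (F) *holds, then $H$ is closed, $S^*\ne\emptyset$ and $M=M^*$. If moreover $S\ne\emptyset$, the infimum in* (1.1) *is attained.*

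**PROOF.** In §2 take $E=X$, $F=Y$, $C=P$ and
$$U=Z\times R,\quad V=W\times R,\quad D=Q\times(-R^+),\quad Tx=(Ax,((x,y_0))_1).\tag{3.1}$$
Then (F) becomes (1.3), and $H=T(C)-D$ is closed by Theorem 2.1.

By (F), $(0,-1)\notin H$. So some $(w,1)\in W\times R$ is nonnegative on $H$, which means that $-w\in S^*$. Thus $-\infty<M^*\le M$. If $M^*=\infty$, then $M=\infty$ and $S=\emptyset$. Otherwise Theorem 1.1 applies. ∎

The hypothesis on $P$ is needed even for the equality of the two values.

**THEOREM 3.2.** *Fix $(X,Y)$ and a closed convex cone $P\subset X$.*

(1) *Let $Y$ be quasi-LB. Then $M=M^*$ holds for all programs satisfying* (F) *with $W$ quasi-LB if and only if $P$ satisfies* (HL).

(2) *For arbitrary $Y$, $M=M^*$ holds for all programs satisfying* (F) *if and only if $P$ is locally compact.*

*In each case, if the condition on $P$ fails, there is a program of the stated kind with $M=0$ and $M^*=-1$, both values being attained.*

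**PROOF.** Sufficiency in (1) is Theorem 3.1. In (2) the same proof works with Corollary 1 of Theorem 2.1.

Suppose that the condition on $P$ fails. Theorem 2.2 or Theorem 2.3 provides a system $(U,V,T,D)$ for $P$, with $V$ quasi-LB in case (1), and an element $y_0\notin P^++T^*(D^+)$. Put
$$Z=U\times R,\quad W=V\times R,\quad Q=D\times R^+,$$
$$Ax=(Tx,((x,y_0))_1),\qquad z_0=(0,-1).$$
By (1.3), condition (F) holds and $S=\{0\}$, so $M=0$.

If $(v,s)\in S^*$, then $(1-s)y_0\in P^++T^*(D^+)$, which forces $s\ge1$. The objective of (1.2) equals $-s$, and $(0,1)\in S^*$. Hence $M^*=-1$. ∎

Finally we consider the superconsistency condition

(G) $y_0$ is an interior point of $A^*(Q^+)+P^+$ for the Mackey topology of $Y$.

In [12; Theorem 4.1], (F) and (G) are proved equivalent on the assumption that this interior is nonempty. In our setting that assumption can be omitted.

**THEOREM 3.3.** *If $P$ satisfies* (HL) *and $W$ is quasi-LB, then* (F) *and* (G) *are equivalent.*

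**PROOF.** Put $N=A^*(Q^+)+P^+$. Under (G), an element $x$ as in the premise of (F) is nonnegative on $N$ and nonpositive at an interior point of $N$. So $x=0$.

Assume (F). Then $y_0\in N$ by Theorem 3.1. Apply Lemma 2.2 to the data (3.1) with $z=(0,1)$. If $y\le1$ on $K$, we obtain $w\in Q^+$ and $0\le t\le1/2$ such that $y+A^*w-ty_0\in-P^+$. Hence
$$y_0-y=(ty_0-y)+(1-t)y_0\in N.$$
The set of these $y$ contains the polar of the compact absolutely convex set $K-K$, so it is a Mackey neighborhood of 0. ∎

## §4. Cones satisfying condition (HL)

We first record two cases in which (HL) gives no new cones.

**PROPOSITION 4.1.** *Let the cone $C$ satisfy* (HL). *Then $C$ is locally compact if a countable subset of $F$ separates the points of $E$, or if $E$ is a normed space and $F$ is its dual.*

**PROOF.** Suppose that $y_1,\dots,y_n$ have no common zero in $C\setminus\{0\}$. Then $\{x\in C;\ |((x,y_i))|\le1,\ i\le n\}$ contains no half-line. It is therefore compact, and $C$ is locally compact. In the first case, such $y_1,\dots,y_n$ exist by Lemma 2.1.

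In the second case, suppose that no such finite family exists. Then 0 lies in the closure of $\Sigma=\{x\in C;\ \|x\|=1\}$. By Kaplansky's theorem, a point in the weak closure of a subset of a normed space lies in the weak closure of a countable subset of it. Choose such a subset $\Sigma_0\subset\Sigma$ for the point 0, and let $E_0$ be its closed span.

Countably many elements of $F$ separate the points of $E_0$, so $C\cap E_0$ is locally compact by the first argument. A compact neighborhood of 0 in this cone is norm bounded. Hence a small multiple of it misses $\Sigma_0$, a contradiction. ∎

From now on, $F$ is a Banach space and $E$ is its dual, so that $E$ carries the weak* topology. We write $x(y)$ for $((x,y))$.

**LEMMA 4.1.** *Suppose that for every sequence $\{x_n\}$ of unit vectors in $C$ there are finite sums*
$$u_k=\sum_{n\ge k}c_{kn}x_n,\qquad0\le c_{kn}\le1,$$
*such that $\{u_k\}$ is bounded and does not converge to 0. Then $C$ satisfies* (HL).

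**PROOF.** Let $B\subset C$ be closed, convex and not compact. By Alaoglu's theorem, there are $b_n\in B$ with $\|b_n\|\ge2^n$. Take $x_n=b_n/\|b_n\|$. The corresponding sequence $\{u_k\}$ has a cluster point $u\ne0$.

If $c\ge0$ and $y\ge-c$ on $B$, then $u_k(y)\ge-c\,2^{1-k}$, so $u(y)\ge0$. By (2.1), $u\in B^\infty$. ∎

**EXAMPLE 4.1.** Let $F$ be the exponential Orlicz space on $[0,1]$, with unit ball $\{y;\ \int_0^1e^{|y|}\,dt\le2\}$. Let $C$ be the cone of positive functionals in $E$.

Suppose that a sequence of unit vectors $x_n\in C$ converges to 0. Passing to a subsequence, we may assume $x_n(1)\le1/(4n)$. Choose $y_n\ge0$ in the unit ball with $x_n(y_n)\ge1/2$, and put $y=\sup_n\max(y_n-n,0)$. Since $e^y\le1+\sum_ne^{y_n-n}$, we have $y\in F$. But
$$x_n(y)\ge x_n(y_n)-nx_n(1)\ge1/4,$$
a contradiction. This verifies the dual positive Schur property studied by Wnuk [15], for which we claim no novelty. By Lemma 4.1 with $u_k=x_k$, the cone $C$ satisfies (HL).

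Every neighborhood of 0 in $C$ contains a set $\{x\in C;\ x(y)\le1\}$ with $y\in F$, $y\ge0$. Choose $c>0$ so that $\{y\le c\}$ has positive measure, and let $G$ be a subset of it of measure $\varepsilon>0$. The functional $x(f)=(c\varepsilon)^{-1}\int_Gf\,dt$ lies in this neighborhood. The indicator of $G$ has norm $1/\log(1+1/\varepsilon)$, so that
$$\|x\|\ge c^{-1}\log(1+1/\varepsilon).$$
Letting $\varepsilon\to0$, we see that the neighborhood is unbounded. Thus $C$ is not locally compact.

Theorem 3.1 applies with $P=C$. The constraint in (1.2) then reads $A^*w\le y_0$ almost everywhere, in a space whose positive cone has no interior point.

**EXAMPLE 4.2.** Define a convex function by $\Phi(0)=0$, $\Phi(t)=e^{-1/t}$ for $0<t\le1/2$, and $\Phi(t)=\infty$ for $t>1/2$. For a real sequence $y$, put $\rho(y)=\sum_i\Phi(|y(i)|)$. Let $F$ be the Orlicz sequence space with unit ball $\{\rho\le1\}$, and let $C$ be the cone of positive functionals in $E$.

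Every element of $F$ is a null sequence. So the coordinate functionals, which lie in $C$ and have norm $1/2$, converge to 0. Thus $C$ is not locally compact, and it violates the sequential requirement mentioned in §1. We show that it nevertheless satisfies (HL).

For $0\le t\le1/2$ and $\lambda\ge1$, we have $\Phi(t/\lambda)=\Phi(t)^\lambda\le e^{1-\lambda}\Phi(t)$. Hence any nonnegative $y_1,\dots,y_k$ in the unit ball satisfy
$$\|\max(y_1,\dots,y_k)\|\le1+\log k.\tag{4.1}$$
Let $e_i\in F$ be the $i$-th coordinate vector, and let $x\in C$ have norm 1. Since $\|e_i/2\|\le1$, we have $0\le x(e_i)\le2$. By (4.1), the sum of any $k$ of the numbers $x(e_i)$ is at most $2(1+\log k)$. Therefore $x(e_i)\to0$ as $i\to\infty$.

Let $\{x_n\}$ be a sequence of unit vectors in $C$. To apply Lemma 4.1 we may assume $x_n\to0$, since otherwise $u_k=x_k$ will do. For each $k$ there is a sum $s_k$ of $k$ terms $x_n$, with distinct indices $n\ge k$, such that
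$$\sup_is_k(e_i)<3.$$
Indeed, suppose that a partial sum $s$ satisfies this bound. Outside a finite set of indices we have $s(e_i)\le1/2$, and there $(s+x_n)(e_i)\le5/2$. On the finite set, $(s+x_n)(e_i)<3$ for all large $n$. So one more term can be added.

For each term $x_n$ of $s_k$, choose a nonnegative vector of the unit ball at which $x_n$ is at least $1/2$. Evaluating $s_k$ at the maximum of these vectors and using (4.1), we get
$$\|s_k\|\ge\frac{k}{2(1+\log k)}.$$
Also $\|s_k\|\ge1$ by positivity. Hence the unit vectors $u_k=s_k/\|s_k\|$ have the form required in Lemma 4.1, and $\sup_iu_k(e_i)\to0$.

It remains to show that $\{u_k\}$ does not converge to 0. Choose a subsequence $\{u_j'\}$ with $\sup_iu_j'(e_i)\le e^{-j}/2$, and choose $y_j\ge0$ with $\rho(y_j)\le1$ and $u_j'(y_j)\ge3/4$. At most $e^j$ coordinates of $y_j$ exceed $1/j$, and none exceeds $1/2$. Let $y_j'$ be obtained by replacing those which exceed $1/j$ by 0. Then
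$$u_j'(y_j')\ge1/2,\qquad\rho(y_j'/2)=\sum_i\Phi(y_j'(i))^2\le e^{-j}.$$
The sequence $y=\sup_jy_j'$ satisfies $\rho(y/2)\le\sum_je^{-j}<1$, so $y\in F$. Since $u_j'(y)\ge1/2$ for all $j$, Lemma 4.1 shows that $C$ satisfies (HL).

## References

[1] S. Adly, E. Ernst and M. Théra: On the closedness of the algebraic difference of closed convex sets, J. Math. Pures Appl. **82** (2003), 1219–1249.

[2] M. De Wilde: Closed graph theorems and webbed spaces, Pitman, London, 1978.

[3] J. Dieudonné: Sur la séparation des ensembles convexes, Math. Ann. **163** (1966), 1–3.

[4] M. Fabian and B. S. Mordukhovich: Sequential normal compactness versus topological normal compactness in variational analysis, Nonlinear Anal. **54** (2003), 1057–1067.

[5] K. Fan: A generalization of the Alaoglu-Bourbaki theorem and its applications, Math. Z. **88** (1965), 48–60.

[6] J. Gwinner: Closed images of convex multivalued mappings in linear topological spaces with applications, J. Math. Anal. Appl. **60** (1977), 75–86.

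[7] O. Hustad: Convex cones with properties related to weak local compactness, Math. Scand. **11** (1962), 79–90.

[8] V. L. Klee: Convex sets in linear spaces, Duke Math. J. **18** (1951), 443–466.

[9] K. S. Kretschmer: Programmes in paired spaces, Canad. J. Math. **13** (1961), 221–238.

[10] M. Liu and G. Pataki: Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming, Math. Program. **167** (2018), 435–480.

[11] B. S. Mordukhovich: Variational analysis and generalized differentiation I, Springer, Berlin, 2006.

[12] T. Nakamura and M. Yamasaki: Sufficient conditions for duality theorems in infinite linear programming problems, Hiroshima Math. J. **9** (1979), 323–334.

[13] S. M. Robinson: Normed convex processes, Trans. Amer. Math. Soc. **174** (1972), 127–140.

[14] M. Valdivia: Quasi-LB-spaces, J. London Math. Soc. (2) **35** (1987), 149–168.

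[15] W. Wnuk: On the dual positive Schur property in Banach lattices, Positivity **17** (2013), 759–773.

[16] P. D. Khanh, V. V. H. Khoa and T. H. Mo: Algebraic Farkas lemma and strong duality for perturbed conic linear programming, arXiv:2601.10390 (2026).
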